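# ON EXACT SOURCE SEPARATION IN FEW PASSES OF THE FASTICA UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

From a generic start, the cubic FastICA algorithm reaches a separating solution only in the limit, and it has been observed to gain about 4.77 dB per pass over the data. This paper determines, up to absolute constants, how many evaluations of the same update are needed to remove *all* interference from one output in $t$ passes, for every $t$ and every number $m$ of sources. We assume noiseless prewhitened mixtures, nonzero kurtoses, infinite block size and exact arithmetic, and we do not count computation between passes. For fixed $t$, the answer is of order $m^{1/(2-3^{1-t})}$. This is $m$ for one pass, $m^{3/5}$ for two and $m^{9/17}$ for three. A construction attains this order with probability one without knowing the kurtoses. With a sufficiently small constant fraction of this budget and a uniformly random mixing rotation, every procedure has probability zero of returning any stationary point of FastICA, stable or not.

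## 1. INTRODUCTION

The FastICA algorithm of Hyvärinen and Oja [1] is a standard tool of blind source separation. It acts on prewhitened measurements

$$v(n)=\Gamma s(n),\tag{1}$$

where $\Gamma=[\gamma_1\cdots\gamma_m]$ is an unknown orthogonal matrix and $s(n)$ contains $m\ge2$ independent sources of zero mean and unit variance. We assume throughout that the source kurtoses $\kappa_i$ are finite and nonzero. For the cubic nonlinearity and infinite block size, an iteration has two steps.

1. One pass over the data supplies, for each current weight vector $w$, the vector
$$F(w)=E\{(w^Tv)^3v\}-3\|w\|^2w=\Gamma Kf(\Gamma^Tw),\tag{2}$$
where $K=\mathrm{diag}(\kappa_i)$ and $f$ cubes each entry.
2. The resulting vectors are orthonormalized.

Douglas [2] studied this iteration in the coordinates $c=\Gamma^Tw$. Ignoring signs, he found that the single-unit stationary points are the unit vectors with

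$$|c_i|=\lambda|\kappa_i|^{-1/2}\quad(i\in\mathcal J),\qquad c_i=0\quad(i\notin\mathcal J),\tag{3}$$

for some $\lambda>0$ and nonempty set $\mathcal J$. Only the separating ones, with $|\mathcal J|=1$, are stable. His numerical studies also indicated that the inter-channel interference

$$\mathrm{ICI}(c)=\|c\|^2/\max_i c_i^2-1\tag{4}$$

initially falls by a factor of three, or 4.77 dB, per iteration. This average behavior was analyzed further in [3], and the related tensor power method was analyzed in [4].

These analyses keep the second step fixed. They leave open how much more a different use of the values of $F$ could achieve in the same number of passes. Diagonalizing a cumulant matrix gives zero ICI after one pass [5, 6], but forming that matrix takes order $m$ evaluations of $F$. We know of no published exact method that uses $o(m)$ evaluations in a bounded number of passes.

In this paper, we find the optimal tradeoff between passes and evaluations for exact extraction of one source, up to absolute constants. Several earlier ideas enter the proofs. The square-root scale at the many-pass end of the tradeoff is familiar from the work of Paterson and Stockmeyer on polynomial evaluation [7], and our last pass uses their sum-of-products device. Our reduction of adaptive procedures to polynomials is a nonlinear analogue of the block Krylov reduction in [8, 9]. We count gradient conditions at generic points as in applications of Terracini's lemma (see [10]), and our construction relies on a uniqueness theorem for tensor decompositions [10–12]. The main new step is a proof that too few moments of low degree, even when chosen adaptively, leave the coordinates of half of the sources with a joint conditional density.

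## 2. THE COST OF EXACT SEPARATION

A *$(k,t)$-procedure* makes $t$ passes. In each pass it submits a batch of vectors, possibly empty, and receives their images under $F$. It submits at most $k$ vectors in total and then returns a unit vector $\hat w$. Its choices may be arbitrary Borel functions of a random seed and the answers from earlier passes. For example, $t$ iterations of FastICA with $b$ units and any orthogonalization rule form a $(bt,t)$-procedure. Prewhitening is not counted.

Let $k^*(m,t)$ be the least $k$ for which some $(k,t)$-procedure achieves $\mathrm{ICI}(\Gamma^T\hat w)=0$ with probability one, for every $\Gamma$ and all nonzero kurtoses. Define

$$B(r,e)=\binom{r+e}{e},\qquad d=3^{t-1},\qquad \sigma=\min\{s\in\mathbb Z_{\ge1}: B(s,d)^2\ge ms\}.\tag{5}$$

Since $B(s,d)\ge s+1$, we have $\sigma\le m$.

**Theorem 1:** For all $m\ge2$ and $t\ge1$,

$$\tfrac1{28}\sqrt{m\sigma}-1<k^*(m,t)\le704\sqrt{m\sigma}.\tag{6}$$

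**Corollary 1.1:** For fixed $t$, with implied constants depending on $t$,

$$k^*(m,t)=\Theta\big(m^{1/(2-3^{1-t})}\big).\tag{7}$$

If $t$ depends on $m$, then $k^*(m,t)=O(\sqrt m)$ if and only if $t=\Omega(\log m)$.

*Proof:* The two sides of (6) follow from Theorems 2 and 3 below. For the corollary, note that $B(r,e)=\prod_{j=1}^e(r+j)/j$ is symmetric in its arguments and satisfies

$$r^e/e!\le B(r,e)\le(r+1)^e.\tag{8}$$

For fixed $d$, this gives $\sigma=\Theta(m^{1/(2d-1)})$, and (7) follows.

By (6), $k^*=O(\sqrt m)$ exactly when $\sigma$ is bounded. Since $m\le B(\sigma,d)^2\le(d+1)^{2\sigma}\le9^{t\sigma}$, bounded $\sigma$ forces $t=\Omega(\log m)$. Conversely, suppose $t\ge\epsilon\log_3m$ and put $s=\lceil1/\epsilon\rceil$. Then $B(s,d)\ge d^s/s!\ge m/(3^ss!)$, so $\sigma\le s$ for large $m$. ∎

*Discussion:* Two consequences stand out.

1. A second pass lowers the cost from order $m$ to order $m^{3/5}$, and no two-pass procedure does better.
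2. For fixed $t$, a budget of $k$ evaluations can handle order $k^{2-3^{1-t}}$ sources. Each extra pass divides the gap between this exponent and 2 by three, whatever the kurtoses.

We will use three more properties of $B$. First, $B(r,e)$ counts the monomials of degree at most $e$ in $r$ variables, and also those of degree exactly $e$ in $r+1$ variables. Second, factoring monomials gives $B(r,2e)\le B(r,e)^2$. Third, the product formula shows that $B(r,e)/(r+1)$ is nondecreasing in $r$ when $e\ge1$.

Both proofs represent vectors by polynomials. Let $G$ be a real $(m\times\ell)$ matrix with rows $g_i$, and fix a possibly imaginary square root of each $\kappa_i$. For a real odd polynomial $p$ and a real even polynomial $q$ in $\ell$ variables, set

$$p_i(g)=\frac{p(\sqrt{\kappa_i}\,g)}{\sqrt{\kappa_i}},\qquad q_i(g)=\frac{q(\sqrt{\kappa_i}\,g)}{\kappa_i}.\tag{9}$$

These operations multiply each monomial by a nonzero real number. Let $[p]\in\mathbb R^m$ have entries $p_i(g_i)$, and define the moment $M_G(q)=\sum_iq_i(g_i)$. Direct substitution gives

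$$Kf([p])=[p^3],\qquad [p]^T[p']=M_G(pp').\tag{10}$$

When $p$ is a single variable, $[p]$ is the corresponding column of $G$.

## 3. A LOWER BOUND FOR REACHING ANY STATIONARY POINT

The following result covers the unstable points in (3) as well as the separating ones.

**Theorem 2:** Fix any nonzero kurtoses, which the procedure may know. Let $\Gamma$ be uniformly (Haar) distributed and independent of the seed. If

$$k+1\le\sqrt{m\sigma}/28,\tag{11}$$

then for every $(k,t)$-procedure, $\Gamma^T\hat w$ has the form (3) with probability zero.

The proof uses four lemmas. The first describes what a procedure can compute and learn.

**Lemma 2.1:** The run can be generated from a standard Gaussian $(m\times(k+1))$ matrix $G$ and an independent random element $\omega$, together with spaces $V_0\subseteq\cdots\subseteq V_t$ of odd polynomials, so that the following hold.

(a) $V_0$ consists of the linear forms. Each $V_j$ has dimension at most $2k+1$ and degrees at most $3^j$.

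(b) Let $Q_j=\mathrm{span}\{pp':p,p'\in V_j\}$. Let $\mathcal F_j$ be the information consisting of $\omega$ and the restrictions of $M_G$ to $Q_0,\dots,Q_j$. Then $V_{j+1}$ is determined by $\mathcal F_j$.

(c) $\Gamma^T\hat w=[p]$ for some $p\in V_t$.

*Proof:* We reveal $\Gamma$ only as needed, keeping orthonormal lists $(a_\alpha)$ and $(b_\alpha)$ with $\Gamma a_\alpha=b_\alpha$. Given the seed and the pairs revealed so far, $\Gamma$ is uniform among the orthogonal matrices that respect them. Thus a new unit vector orthogonal to one list has a partner that is uniform on the unit sphere orthogonal to the other list. Such a partner can be generated as the normalized Gram–Schmidt residual of a fresh Gaussian vector.

Let $\omega$ consist of the seed and a sequence of independent standard Gaussian vectors. Carry out each pass as follows.

1. Treat every submitted vector $w$ in turn. If it is outside the span of the $b$-list, append its normalized residual to that list, and generate the partner from the next unused column of $G$. Then $c=\Gamma^Tw=\sum_\alpha(b_\alpha^Tw)a_\alpha$.
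2. Treat every answer in turn. If $Kf(c)$ is outside the span of the $a$-list, append its normalized residual to that list, and generate the partner from the next unused vector in $\omega$. Return $\sum_\alpha(a_\alpha^TKf(c))b_\alpha$.

Finally, treat $\hat w$ as in step 1. At most $k+1$ columns of $G$ are used.

We claim that after pass $j$, every $a_\alpha$ is represented by a polynomial in $V_j$, and that these polynomials, the $b$-list and all answers are determined by $\mathcal F_j$. This is trivial for $j=0$.

Assume the claim for $j$. By (10), step 1 of the next pass needs only inner products given by $M_G|_{Q_j}$. Each submitted vector therefore has $c=[p]$ for some $p\in V_j$ determined by $\mathcal F_j$. Define $V_{j+1}$ by adjoining the cubes of these polynomials to $V_j$. Step 2 needs only $\omega$ and $M_G|_{Q_{j+1}}$, which proves the claim for $j+1$. At most $k$ cubes are adjoined in total, and (a)–(c) follow. ∎

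Next we show that a large space of low-degree polynomials must vary in many directions. Put

$$D=2d,\qquad L=(k+1)(2k+1),\qquad \rho(n)=\min\{r:B(r,D)>n\}.\tag{12}$$

**Lemma 2.2:** Let $U$ be a space of real polynomials of degree at most $D$ without constant terms, with $\dim U=n\ge1$. At some point $g$, the linear map $u\mapsto\nabla u(g)$ on $U$ has rank at least $\rho(n)$.

*Proof:* Let $\psi$ be the polynomial map whose components are a basis of $U$. Let $r$ be its largest Jacobian rank, attained at $g$. Choose an $r$-dimensional affine space $A$ through $g$ along which the derivative of $\psi$ at $g$ is injective.

By the constant rank theorem, every point near $g$ has the same image under $\psi$ as some point of $A$. An element of $U+\mathbb R$ that vanishes on $A$ therefore vanishes near $g$, and so is zero. Restriction to $A$ thus embeds $U+\mathbb R$ in the polynomials of degree at most $D$ in $r$ variables. Hence $n+1\le B(r,D)$. ∎

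Call an index set $H$ *regular* for a space $Q$ of even polynomials if the only $q\in Q$ with $\nabla q_i(g_i)=0$ for all $i\in H$ is $q=0$. Equivalently, the derivative of $G\mapsto M_G|_Q$ with respect to the rows in $H$ is onto the dual of $Q$. This is an open condition, and it involves only those rows.

**Lemma 2.3:** Assume (11). Let $Q$ be a fixed space of even polynomials without constant terms, of degree at most $D$ and dimension at most $L$. Any set $H$ of $\lfloor m/2\rfloor$ indices is regular for $Q$ for Lebesgue-almost every $(g_i)_{i\in H}$.

*Proof:* Regularity is the nonvanishing of some maximal minor of a polynomial matrix, so one regular choice suffices. Choose the rows in turn, keeping the subspace of those $q\in Q$ whose gradients vanish at the rows already chosen. If this subspace has dimension $n\ge1$, apply Lemma 2.2 to its image under $q\mapsto q_i$. This gives a next row $g_i$ that lowers the dimension to some $n'\le n-\rho(n)$.

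Since $\rho$ is nondecreasing, $\sum_{j=n'+1}^n1/\rho(j)\ge1$. The number of rows needed to reach dimension zero is therefore at most

$$\beta=\sum_{n=1}^L\frac1{\rho(n)}.\tag{13}$$

For $r\ge1$, exactly $B(r,D)-B(r-1,D)=B(r,D-1)$ integers $n$ have $\rho(n)=r$. Let $S\ge1$ be an integer. The terms of (13) with $\rho(n)\ge S$ total at most $L/S$. The others total at most

$$\begin{aligned}\sum_{r=1}^{S-1}\frac{2B(r,D-1)}{r+1}&=\frac2{D-1}\sum_{r=1}^{S-1}B(r+1,D-2)\le\frac{2B(S,D-1)}{D-1}\\&=\frac{2D}{D-1}\,\frac{B(S-1,D)}S\le\frac{4B(S-1,d)^2}S.\end{aligned}\tag{14}$$

If $\sigma\ge16$, take $S=\lfloor\sigma/16\rfloor\ge\sigma/32$. Monotonicity and the minimality of $\sigma$ give

$$\frac{B(S-1,d)}{S}\le \frac{B(\sigma-1,d)}{\sigma}<\sqrt{\frac m\sigma}.$$

So (14) is at most $4Sm/\sigma\le m/4$, and

$$\beta\le m/4+32L/\sigma.\tag{15}$$

If $\sigma<16$, then (15) holds because $\beta\le L$. Finally, (11) gives $L\le2(k+1)^2\le m\sigma/392$. Hence $\beta\le m/3\le\lfloor m/2\rfloor$. ∎

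Fix disjoint index sets $H_1$ and $H_2$ of size $\lfloor m/2\rfloor$. The next lemma handles adaptivity. Its idea is that the rows in either set can offset a small change in the other set without altering any moment in $\mathcal F_j$.

**Lemma 2.4:** Assume (11). Given $\mathcal F_{t-1}$, the rows $(g_i)_{i\in H_1}$ almost surely have a joint Lebesgue density.

*Proof:* We use a standard consequence of the coarea formula. Suppose a random point has a density on a smooth manifold, and $\Psi$ is a submersion, that is, a smooth map whose derivative is everywhere onto. Then the image of the point under $\Psi$ has a density. Given that image, the point almost surely has a density on the corresponding level set.

Put $Q_{-1}=\{0\}$, and let $\mathcal F_{-1}$ consist of $\omega$ alone. For $-1\le j\le t-1$, define

$$Z_j=\{G':\ M_{G'}|_{Q_j}=M_G|_{Q_j},\ \text{and } H_1,H_2\text{ are both regular for }Q_j\text{ at }G'\}.$$

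This set is determined by $\mathcal F_j$, and regularity makes it a smooth manifold. Its projection onto the rows in $H_1$ is a submersion, because any variation of those rows can be completed to a tangent vector by varying the rows in $H_2$. The same holds with the two sets exchanged.

It is therefore enough to prove by induction that, given $\mathcal F_j$, the matrix $G$ lies in $Z_j$ and has a density there. This holds for $j=-1$.

Suppose it holds for some $j\le t-2$, and condition on $\mathcal F_j$. By Lemma 2.1, $Q_{j+1}$ is now fixed and satisfies the hypotheses of Lemma 2.3. The rows in $H_1$ have a joint density, as do those in $H_2$. Hence $G$ almost surely lies in the open subset $Z'\subseteq Z_j$ on which both sets are regular for $Q_{j+1}$.

Let $W$ be a complement of $Q_j$ in $Q_{j+1}$, and define $\Psi(G')=M_{G'}|_W$ on $Z'$. The derivative of $M_{G'}|_{Q_{j+1}}$ is onto, and the tangent space of $Z'$ is the kernel of the derivative of $M_{G'}|_{Q_j}$. Hence $\Psi$ is a submersion. Passing from $\mathcal F_j$ to $\mathcal F_{j+1}$ amounts to conditioning on $\Psi(G)$, and the corresponding level set is $Z_{j+1}$. This completes the induction. ∎

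*Proof of Theorem 2:* Condition on $\mathcal F_{t-1}$. The space $V_t$ is then fixed, with dimension $n\le2k+1$. By (11) and $\sigma\le m$, we have $n+1\le m/14\le|H_1|$. Relabel so that $1,\dots,n+1\in H_1$.

If $\Gamma^T\hat w$ has the form (3), then Lemma 2.1(c) gives, after scaling, a nonzero $p\in V_t$ with

$$p_i(g_i)=\tau_i\in\{0,\pm|\kappa_i|^{-1/2}\},\qquad1\le i\le n+1.\tag{16}$$

Fix one of the finitely many lists $(\tau_i)$. Choosing rows in turn to shrink the kernel shows that $p\mapsto(p_i(g_i))_{i\le n}$ is invertible on $V_t$ for some $(g_1,\dots,g_n)$. Its determinant is a polynomial, so it is invertible for almost all such choices.

The first $n$ equations in (16) then determine $p$. If this $p$ is nonzero, it is nonconstant because it is odd, and the last equation holds only for a null set of $g_{n+1}$. By Fubini's theorem, (16) has a nonzero solution only on a Lebesgue-null set of rows. Lemma 2.4 gives this set probability zero. ∎

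## 4. A PROCEDURE THAT ATTAINS THE BOUND

The lower bound suggests a design: generate many low-degree polynomials in few variables, so that their inner products determine the unknown coordinates.

**Theorem 3:** For all $m\ge2$ and $t\ge1$, there is a $(k,t)$-procedure with $k\le704\sqrt{m\sigma}$ that returns one of the vectors $\pm\gamma_i$ with probability one. This holds for every $\Gamma$ and all nonzero kurtoses, which the procedure need not know.

We use the following known result, the $m$-identifiability of the Segre–Veronese embedding of $\mathbb P^r\times\mathbb P^r$ in bidegree $(e,e)$. It follows from [10, Theorem 1.2] and [11, Theorem 1.5], and it is recorded in [12, Corollary 1.3(1)].

**Lemma 3.1 [10–12]:** Let $r\ge1$, $e\ge3$ and $b=B(r,e)$. Let $\phi(a)$ list the $b$ monomials of degree $e$ in $a\in\mathbb C^{r+1}$. Suppose $(m+1)(2r+1)\le b^2$. For $(a_i,a_i')_{i\le m}$ outside a proper algebraic subset, the $m$ matrices $\phi(a_i)\phi(a_i')^T$ are linearly independent. Moreover, up to order, they are the only $m$ matrices of this form having their sum.

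*Proof of Theorem 3:* Four simultaneous evaluations of $F$ give

$$\Phi(w,w',w'')=\frac1{24}\sum_{\epsilon,\delta=\pm1}\epsilon\delta\,F(w+\epsilon w'+\delta w'').\tag{17}$$

Expanding the cubes shows that

$$\gamma_i^T\Phi(w,w',w'')=\kappa_i(\gamma_i^Tw)(\gamma_i^Tw')(\gamma_i^Tw'').\tag{18}$$

In particular, $\Phi(\Gamma[p],\Gamma[p'],\Gamma[p''])=\Gamma[pp'p'']$.

For $t=1$, we use the cumulant matrix method [5, 6]. Draw a standard Gaussian vector $u$ and apply $\Phi(u,u,\cdot)$ to the standard basis. This yields the matrix $\Gamma\,\mathrm{diag}(\kappa_i(\gamma_i^Tu)^2)\,\Gamma^T$. Its eigenvalues are almost surely distinct, so its unit eigenvectors are the $\pm\gamma_i$. Here $m\sigma\le(\sigma+1)^2\le4\sigma^2$, so the cost $4m$ is at most $8\sqrt{m\sigma}$.

For $t\ge2$, we use the procedure in Table 1, whose steps we now specify and verify.

**Table 1: Exact extraction of one source in $t\ge2$ passes.**

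| Stage | Operation | Evaluations |
|---|---|---|
| Start | Draw two groups of $r+1$ Gaussian vectors | 0 |
| Passes $1,\dots,t-1$ | Form each group's $b$ monomial vectors of degree $e$, giving matrices $X$ and $Y$ | $\le40b$ |
| Before the last pass | Decompose $X^TY$ as in (20) and solve for $\Lambda$ | 0 |
| Pass $t$ | Compute (21) and normalize | $4b$ |

*Choice of parameters.* Consider pairs $(r,e)$ with $1\le r\le3\sigma$, $e$ odd, $3\le e\le d$ and $B(r,e)\ge4\sqrt{m\sigma}$. The pair $(3\sigma,d)$ qualifies, because

$$\frac{B(3\sigma,d)}{B(\sigma,d)}\ge\prod_{j=1}^3\frac{3\sigma+j}{\sigma+j}\ge5.$$

Choose a qualifying pair that minimizes $b=B(r,e)$. If $r\ge e$, lowering $r$ by one divides $b$ by $(r+e)/r\le2$. If $r<e$ and $e\ge5$, lowering $e$ by two divides $b$ by $(r+e)(r+e-1)/(e(e-1))<4$. If $r<e=3$, then $b\le10$. In all cases,

$$4\sqrt{m\sigma}\le b\le16\sqrt{m\sigma}.\tag{19}$$

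Also $(m+1)(2r+1)\le14m\sigma\le b^2$, so Lemma 3.1 applies.

*The first $t-1$ passes.* Draw independent standard Gaussian vectors $u_1,\dots,u_{2r+2}$, and set $G=\Gamma^T[u_1\cdots u_{2r+2}]$. This matrix is standard Gaussian for every $\Gamma$. The procedure does not know $G$, but it holds $\Gamma[p]$ for each variable $p$. Split the variables into two groups of size $r+1$.

Let $E_l$ be the set of odd positive integers $n$ with $|n-e/3^l|<2$. Then $E_0=\{e\}$, $E_{t-1}=\{1\}$ and $|E_l|\le2$. Any $n\ge3$ in $E_l$ is a sum of three odd positive integers that differ by at most two. Each is within $4/3$ of $n/3$, and so lies in $E_{l+1}$.

By (18), pass $j$ can therefore produce $\Gamma[p]$ for every monomial $p$ in either group whose degree is in $E_{t-1-j}$. Each monomial of degree at least three costs four evaluations.

If $l\ge1$ and $n\ge3$ belongs to $E_l$, then $e/3^l>1$. Hence $n+1<4e/3^l$, and $n\le e$. It follows that

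$$B(r,n)\le b\,\frac{n+1}{e+1}\le\frac{4b}{3^l}.$$

Each group thus needs at most $b+\sum_{l\ge1}8b/3^l=5b$ monomials. The two groups together cost at most $40b$ evaluations.

*Decomposition.* Let the columns $X_\alpha$ of $X$ and $Y_\alpha$ of $Y$ be the vectors $\Gamma[p]$ for the degree-$e$ monomials of the first and second group, respectively. Split each row of $G$ accordingly as $g_i=(g_i',g_i'')$. Then

$$X^TY=\sum_{i=1}^mR_i,\qquad R_i=(X^T\gamma_i)(Y^T\gamma_i)^T=\kappa_i^{e-1}\phi(g_i')\phi(g_i'')^T.\tag{20}$$

The factor $\kappa_i^{e-1}$ is positive and can be absorbed by rescaling $g_i'$. The real points of a proper algebraic set have Lebesgue measure zero. By Lemma 3.1, the $R_i$ are therefore almost surely linearly independent and determined, up to order, by the known matrix $X^TY$. Finding them means solving a finite system of real polynomial equations, which can be done by a semialgebraic, hence Borel, rule.

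Select one summand, and relabel the sources so that it is $R_1$. Solve the linear equations $\mathrm{tr}(\Lambda^TR_i)=\delta_{i1}$, $1\le i\le m$, for a real $(b\times b)$ matrix $\Lambda$.

*The last pass.* Use $4b$ evaluations to compute

$$w=\sum_{\alpha=1}^b\Phi\Big(u_1,\ X_\alpha,\ \sum_{\alpha'=1}^b\Lambda_{\alpha\alpha'}Y_{\alpha'}\Big).\tag{21}$$

By (18) and (20),

$$\gamma_i^Tw=\kappa_iG_{i1}\,\mathrm{tr}(\Lambda^TR_i)=\kappa_1G_{11}\delta_{i1}.\tag{22}$$

Almost surely no entry of $G$ is zero, so $w/\|w\|=\pm\gamma_1$. By (19), the total cost is at most $44b\le704\sqrt{m\sigma}$. ∎

*Discussion:*

1. For $t=2$, the procedure draws order $m^{1/5}$ random vectors and forms order $m^{3/5}$ cubic products of them. Their order $m^{6/5}$ inner products match, up to a constant, the number of unknown entries of $G$. Theorem 2 shows that no other design improves on this balance.
2. For $t\ge2$, one more pass yields any number $n\le m$ of sources, at a total cost of at most $48b+8n$. Choose $\Lambda$ so that $\mathrm{tr}(\Lambda^TR_i)$ is one on a set $\mathcal J$ of size $n$ and zero elsewhere. Evaluate (21) with $u_1$ and with $u_2$, obtaining $w$ and $w'$. In the extra pass, apply $\Phi(w,w,\cdot)$ and $\Phi(w,w',\cdot)$ to the same $n$ fresh Gaussian vectors, obtaining matrices $P$ and $P'$. With $P^+$ the pseudoinverse, (18) gives $P'P^+=\sum_{i\in\mathcal J}(G_{i2}/G_{i1})\gamma_i\gamma_i^T$ almost surely. The nonzero eigenvalues of this matrix are almost surely distinct, so their eigenvectors give the $n$ sources.

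## 5. CONCLUSIONS

In the infinite-block model with nonzero kurtoses, the gradual interference reduction of cubic FastICA can be replaced by exact extraction of a source in any prescribed number of passes. Theorem 1 gives the necessary and sufficient number of evaluations up to absolute constants, and the same lower bound applies to every stationary point.

The results count evaluations in exact arithmetic. We do not claim that the decomposition in (20) can be found in polynomial time, or that it is well conditioned for finite blocks. The lower bound shows that the ICI remains positive below the threshold, but it does not say how large the ICI must be there.
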